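# Submanifold density estimation: kernel estimators lose a factor of the intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ozakin and Gray showed that a kernel normalized for the intrinsic dimension $n$ estimates a density on an unknown submanifold of $\mathbb{R}^N$ from $m$ samples with mean squared error $O(m^{-4/(n+4)})$. The exponent is known to be optimal. We determine how far the constant can be improved. We consider submanifolds of reach at least 1, and densities whose logarithm has gradient and Hessian of norm at most 1 within unit distance of the query point. The density at that point lies in a known interval $[f_*,2f_*]$, where a flat unit ball of density $f_*$ has probability $\mu/m\le 1/8$. Among estimators that are linear, or that use only distances to the query point, the best worst-case relative mean squared error is of order $\min\{1,n^2\mu^{-4/(n+4)}\}$. Among all estimators it is of order $\min\{1,\mu^{-4/(n+4)}\}$. Both statements hold up to absolute constants, for all $n$, $N$ and $m$. At small relative error, kernel estimators therefore need $(cn)^{(n+4)/2}$ times more data than is necessary.

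## 1 Introduction: Curvature and the curse of intrinsic dimensionality

Let $q_1,\dots,q_m$ be independent draws from a density $f$ on an unknown $n$-dimensional submanifold $M\subset\mathbb{R}^N$. To estimate $f$ at a point $p\in M$, Ozakin and Gray [13] proposed

$$\hat f(p)=\frac1{mh^n}\sum_{j=1}^m K\Big(\frac{|q_j-p|}{h}\Big). \tag{1}$$

For twice differentiable $f$, they bounded its mean squared error by $C_bh^4+C_V/(mh^n)$, with unspecified constants.

They motivate the problem with Silverman's table [15] of the sample size needed for a given accuracy as the dimension grows. The corresponding table for submanifolds cannot be read off from the exponent, because a factor $n$ in the bias costs a factor of about $n^{n/2}$ in the sample size. Such a factor is present. On a manifold with unit-size curvatures, the volume inside a Euclidean ball of radius $h$ can differ from the flat value by a relative amount of order $nh^2$ [8]. We ask whether a better kernel, or any other method, can remove it.

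**Reach.** Uniform bounds require a quantitative form of embeddedness [3]. Let $\Pi_q$ be the orthogonal projection onto $T_qM$. A smooth submanifold without boundary that is closed in $\mathbb{R}^N$ has *reach at least 1* if and only if [7, Theorem 4.18]

$$|(I-\Pi_q)(q'-q)|\le \tfrac12|q'-q|^2\qquad\text{for all }q,q'\in M. \tag{2}$$

We use two standard consequences [4, 12], in which $\mathrm{II}$ is the second fundamental form:

$$|\mathrm{II}(v,v')|\le|v||v'|,\qquad \|\Pi_q-\Pi_{q'}\|\le 2|q-q'|\quad\text{if }|q-q'|\le\tfrac12 . \tag{3}$$

**Previous work.** Pelletier [14] treated known manifolds. The closest work to ours is that of Berenfeld and Hoffmann [3]. Under a reach condition, they show that kernel estimators attain the minimax exponent when the manifold is sufficiently smooth relative to the density. Their bounds hold for large $m$, with constants depending on $n$, so they do not separate kernel estimators from optimal ones.

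Kernel estimators are analysed further in [2, 10, 17], and on rectifiable sets in [9]. Local polynomial reconstruction of $M$ is developed in [1] and applied to the estimation of measures in [6]. McDonald [11] studies minimax density estimation in Euclidean spaces of growing dimension. We know of no earlier result giving the optimal dependence on $n$ for density estimation on an unknown manifold.

**This paper.** We prove two lower bounds on the model defined in Section 2, and match both up to absolute constants.

The first shows that no change of kernel removes the factor $n$. It covers signed and anisotropic kernels. It also covers every function of the distances $|q_j-p|$, such as a nearest-neighbor estimator, or a radial kernel estimator whose bandwidth is chosen from these distances.

The second covers all estimators and is smaller by a factor $n$ in root mean squared error. Most of our work goes into an estimator that attains it. Since this second bound already holds on a known plane, curvature and ignorance of $M$ together cost only an absolute constant in the error.

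## 2 The estimator and the two convergence rates

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on $n$, $N$, $m$ or $f_*$. We write $\|\cdot\|$ for the operator norm of a linear or bilinear map, and $\|\cdot\|_2$ for the $L^2$ norm on $\mathbb{R}^n$. Inside $\|\cdot\|_2$, gradients of vector-valued functions carry the Hilbert–Schmidt norm. The unit ball of $\mathbb{R}^n$ has volume $\omega_n\le(2\pi e/n)^{n/2}$.

**The model.** Take $p=0$, $1\le n<N$, and $f_*>0$ with $\omega_nf_*\le1/8$. Let $\mathcal P$ be the set of pairs $(M,f)$ such that:

- $M$ is a smooth, connected $n$-dimensional submanifold without boundary, closed in $\mathbb{R}^N$, that contains $p$ and has reach at least 1;
- $f$ is a probability density with respect to the volume of $M$, and $f_*\le f(p)\le 2f_*$;
- on $\{q\in M:|q|<1\}$, the function $\log f$ is $C^2$, with $|\nabla\log f|\le1$ and $\|\mathrm{Hess}\log f\|\le1$.

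Define the effective sample size and the worst-case relative mean squared error by

$$\mu=m\,\omega_nf_*,\qquad \mathcal R(\hat f)=\sup_{(M,f)\in\mathcal P}\mathrm E\Big[\Big(\frac{\hat f-f(p)}{f(p)}\Big)^2\Big].$$

An estimator is *radial* if it is a function of $|q_1|,\dots,|q_m|$. It is *linear* if it equals $\sum_jL(q_j)$ for a Borel function $L:\mathbb{R}^N\to\mathbb{R}$, which may depend on $m$. The estimator (1) is both. So is the constant estimator $f_*$, which has $\mathcal R\le1$.

**Motivation.** Near $p$, the manifold is the graph of a function $\varphi$ over a plane. The projected data have density $fJ$, where $J$ is the Jacobian of the graph. Moving a curved manifold by $\delta$ can change its volume by a relative amount $n\delta$. To estimate $f(p)$ with relative error $h^2$, we would therefore like to know $\varphi$ with error $h^2/n$. A ball of radius $h$ containing $C^n$ sample points gives uniform error only of order $h^2$.

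However, $C^n$ is also about the number of Fourier modes of frequency $O(n/h)$ in such a ball. Since $|\Delta\varphi|=O(n)$, these modes should determine $\varphi$ with *mean square* error of order $n(h/n)^2=h^2/n$.

The obstacle is that the sampling density $fJ$ is unknown and can vary by a factor $e^{cnh^2}$ across the ball. We avoid dividing by it. Instead, we compare two candidate models under a measure weighted by the product of their two projected densities.

**Definition 2.1.** Let $T\subset\mathbb{R}^N$ be an $n$-dimensional subspace, $B_r$ its open ball of radius $r$ about $0$, and $0<h\le1/200$. A pair of $C^2$ maps $\varphi:B_{2h}\to T^\perp$ and $F:B_{2h}\to\mathbb{R}$ is *admissible* if

$$\varphi(0)=0,\quad\|D\varphi\|\le12h,\quad\|D^2\varphi\|\le2,\quad|\nabla F|\le2,\quad\|D^2F\|\le4 .$$

Let $w(x)=(1-|x|^2/h^2)_+^{n+1}$. To an admissible pair we attach

$$J=\det(I+D\varphi^{\top}D\varphi)^{1/2},\qquad g=e^FJ,\qquad \Psi=wg\cdot(1,\varphi/h^2).$$

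Functions containing the factor $w$ are extended by zero to $T\cong\mathbb{R}^n$. We write $P_k$ for the orthogonal projection of $L^2$ onto the frequencies $|\xi|\le k$.

**The estimator.** Let $\kappa$ and $h_0$ be the absolute constants of Theorem 3.1 below, and set

$$C_*=\max\{136,\,8e\kappa\},\qquad h=C_*\mu^{-1/(n+4)},\qquad k=\kappa n/h .$$

If $h>h_0$, output $f_*$. Otherwise let $m_1=\lfloor m/2\rfloor$ and proceed as follows.[^1]

1. Choose an $n$-dimensional subspace $T$ that passes within $h^2/2$ of every $q_j$ with $j\le m_1$ and $|q_j|\le h$. By (2), $T_pM$ is one such subspace.
2. Write $q_j=x_j+y_j$ with $x_j\in T$ and $y_j\in T^\perp$. With $\mathcal D$ the convolution kernel of $P_{2k}$, form
$$\hat\Psi(x)=\frac1{m-m_1}\sum_{j>m_1,\ |q_j|<3h}w(x_j)\,\mathcal D(x-x_j)\,(1,y_j/h^2).$$
3. Choose an admissible pair $(\varphi,F)$ for which $\|P_{2k}\Psi-\hat\Psi\|_2$ is within $h^2f_*\|w\|_2/n$ of its infimum. Output $e^{F(0)}$, clipped to $[f_*,2f_*]$.

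**Statement of the theorems.** The following hold for all $1\le n<N$, $m\ge1$ and $0<\omega_nf_*\le1/8$.

**Theorem 2.1.** *Every radial estimator and every linear estimator satisfies*

$$\mathcal R(\hat f)\ge c\min\{1,\ n^2\mu^{-4/(n+4)}\}. \tag{4}$$

*Conversely, if $n^2\mu^{-4/(n+4)}\le c$, then the estimator (1) with $K(t)=(n+1)(1-t)_+/\omega_n$ and $h=\mu^{-1/(n+4)}$ has $\mathcal R\le Cn^2\mu^{-4/(n+4)}$.*

**Theorem 2.2.** *Every estimator satisfies*

$$\mathcal R(\hat f)\ge c\min\{1,\ \mu^{-4/(n+4)}\}, \tag{5}$$

*even when $M$ is a known plane. The estimator defined above has $\mathcal R\le C\min\{1,\mu^{-4/(n+4)}\}$.*

Solving for $m$ gives the analogue of Silverman's table. For $\varepsilon\le c$, the least sample size at which $\mathcal R\le\varepsilon^2$ can be achieved is

$$\frac1{\omega_nf_*}\Big(\frac{\Theta(n)}{\varepsilon}\Big)^{(n+4)/2}\ \text{ for radial or linear estimators},\qquad \frac1{\omega_nf_*}\Big(\frac{\Theta(1)}{\varepsilon}\Big)^{(n+4)/2}\ \text{ for all estimators}.$$

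The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 3 Preliminary results

The main step is deterministic: the low frequencies of $\Psi$ determine $F(0)$, with no loss in the dimension.

**Theorem 3.1.** *There are absolute constants $\kappa\ge6$, $h_0\in(0,1/200]$ and $\eta_0\in(0,1]$ with the following property. Let $h\le h_0$ and $k=\kappa n/h$. If two admissible pairs $(\varphi_1,F_1)$ and $(\varphi_2,F_2)$ satisfy*

$$\eta:=\frac{n\,\|P_{2k}(\Psi_1-\Psi_2)\|_2}{\|wg_1\|_2}\le\eta_0,$$

*then $|F_1(0)-F_2(0)|\le C(h^2+\eta)$.*

We first establish two geometric lemmas and two Fourier lemmas. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. The Hessian of a radial function $\chi(|x|)$ has eigenvalues $\chi''$ and $\chi'/|x|$. Hence, in every dimension, $x\mapsto\zeta(|x|/h)$ has gradient of norm at most $C/h$ and Hessian of norm at most $C/h^2$.

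**Lemma 3.1.** *Let $(M,f)\in\mathcal P$ and $h\le1/200$. Suppose the projection $\Pi_T$ onto $T$ satisfies $\|\Pi_T-\Pi_p\|\le2h$. Then $\{q\in M:|q|<3h,\ |\Pi_Tq|<2h\}$ is the graph of a map $\varphi:B_{2h}\to T^\perp$. With $F(x)=\log f(x+\varphi(x))$, the pair $(\varphi,F)$ is admissible.*

*Proof.* Let $U=\{q\in M:|q|<3h\}$. By (3), $\|\Pi_q-\Pi_T\|\le8h$ on $U$. Together with (2), this gives

$$|(I-\Pi_T)(q'-q)|\le11h|q'-q|,\qquad |q'-q|\le1.06\,|\Pi_T(q'-q)|\qquad(q,q'\in U).$$

So $\Pi_T$ is an injective local diffeomorphism on $U$. The set $\Pi_T(U)\cap B_{2h}$ is open and contains $0$. It is also closed in $B_{2h}$, because its preimage lies in $\{|q|\le2.12h\}$ and $M$ is closed. It therefore equals $B_{2h}$.

The inverse map $\Phi(x)=x+\varphi(x)$ satisfies $\|D\Phi\|\le1.06$ and $\|D\varphi\|\le12h$. The vector $D^2\varphi(v,v')$ lies in $T^\perp$, and its component normal to $M$ is $\mathrm{II}(D\Phi v,D\Phi v')$. Thus $\|D^2\varphi\|\le1.06^2/(1-8h)\le2$. The bounds on $F$ follow from the chain rule, since

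$$D^2F=\mathrm{Hess}\log f\,(D\Phi\,\cdot,D\Phi\,\cdot)+\langle\nabla\log f,D^2\varphi\rangle.\qquad\square$$

**Lemma 3.2.** *An admissible pair satisfies*

$$0\le\log J\le Cnh^2,\qquad|\nabla\log g-\nabla F(0)|\le Cnh,\qquad|\nabla\log g|\le3n. \tag{6}$$

*For two admissible pairs, there is a $C^1$ field of linear maps $A(x):T\to T^\perp$ such that*

$$\log J_1-\log J_2=\mathrm{tr}\big(A^\top D(\varphi_1-\varphi_2)\big),\qquad\|A\|\le12h,\qquad|\mathrm{div}A|\le6n, \tag{7}$$

*where $\mathrm{div}A=\sum_{i=1}^n(\partial_iA)e_i$.*

*Proof.* The derivative of $X\mapsto\frac12\log\det(I+X^\top X)$ in the direction $Y$ is $\mathrm{tr}(\mathcal A(X)^\top Y)$, where $\mathcal A(X)=X(I+X^\top X)^{-1}$. For $\|X\|\le1$ we have $\|\mathcal A(X)\|\le\|X\|$ and $\|D\mathcal A(X)[Y]\|\le3\|Y\|$. The trace of an operator on $T$ is at most $n$ times its norm. So $0\le\log J\le72nh^2$ and $|\nabla\log J|\le24nh$, which give (6).

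For (7), take $A=\int_0^1\mathcal A(tD\varphi_1+(1-t)D\varphi_2)\,dt$, and note that $\|\partial_iA\|\le6$. $\square$

The next lemma combines the classical ground state identity with the $L^2$ form of Bohr's inequality.

**Lemma 3.3.** *Let $u$ be a scalar or vector-valued $C^1$ function on $\overline{B_h}$. Then*

$$\|\nabla(wu)\|_2\le\|w\nabla u\|_2+\frac{3n}h\|wu\|_2 . \tag{8}$$

*If $k\ge6n/h$, then also*

$$\|wu\|_2\le2\|P_k(wu)\|_2+\frac2k\|w\nabla u\|_2 . \tag{9}$$

*Proof.* Integrating the identity $|\nabla(wu)|^2=w^2|\nabla u|^2+\nabla w\cdot\nabla(w|u|^2)$ gives

$$\|\nabla(wu)\|_2^2=\|w\nabla u\|_2^2-\int_{B_h}|u|^2w\,\Delta w .$$

With $b=1-|x|^2/h^2$, direct computation gives

$$-h^2\,\frac{\Delta w}{w}=n(n+1)\Big(\frac6b-\frac4{b^2}\Big)\le\frac94n(n+1)\le9n^2 .$$

This proves (8). By Plancherel's theorem, $\|wu\|_2\le\|P_k(wu)\|_2+k^{-1}\|\nabla(wu)\|_2$. Inserting (8) gives (9). $\square$

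The last lemma says that multiplication by $\varphi$ moves little mass from high to low frequencies. Its proof is the spectral gap argument familiar from [5].

**Lemma 3.4.** *Let $\varphi$ be a compactly supported, vector-valued $C^2$ function on $\mathbb{R}^n$. If $G\in L^2$ is scalar and $P_{2k}G=0$, then*

$$\|P_k(\varphi G)\|_2\le\frac43\Big(\frac{\sup\|D\varphi\|}k+\frac{\sup|\Delta\varphi|}{4k^2}\Big)\|G\|_2 .$$

*Proof.* Let $\sigma<\infty$ be the norm of the map $G\mapsto P_k(\varphi G)$ on the space $\{P_{2k}G=0\}$. The function $U=(-\Delta)^{-1}G$ lies in the same space, with $\|U\|_2\le\|G\|_2/(4k^2)$ and $\|\nabla U\|_2\le\|G\|_2/(2k)$. We have

$$\varphi G=-\Delta(\varphi U)+2D\varphi\,\nabla U+U\Delta\varphi,$$

and $\|P_k\Delta(\varphi U)\|_2\le k^2\|P_k(\varphi U)\|_2\le\sigma\|G\|_2/4$. Hence

$$\sigma\le\frac\sigma4+\frac{\sup\|D\varphi\|}k+\frac{\sup|\Delta\varphi|}{4k^2}.\qquad\square$$

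**Proof of Theorem 3.1.** Let $\kappa\ge6$. Until $\kappa$ is fixed at the end of Step 1, no constant depends on it. Add a common constant to $F_1$ and $F_2$ so that $\|w(g_1+g_2)\|_2=1$. This leaves $\eta$ unchanged. Put

$$G=w(g_1-g_2),\qquad H=w(g_1\varphi_1-g_2\varphi_2),\qquad\psi=\varphi_1-\varphi_2,\qquad a_i=\nabla F_i(0).$$

The definition of $\eta$ gives

$$\|P_{2k}G\|_2\le\eta/n,\qquad\|P_{2k}H\|_2\le h^2\eta/n. \tag{10}$$

By (6) and (8), for $i=1,2$,

$$\|\nabla(wg_i)\|_2+\|g_i\nabla w\|_2\le Cn/h . \tag{11}$$

*Step 1: the projected densities are close.* By (6),

$$|\nabla(g_1-g_2)|\le2|g_1-g_2|+|a_1-a_2|\,g_2+Cnh\,(g_1+g_2).$$

Apply (9) to $u=g_1-g_2$. Since $k\ge8$, the contribution of the first term can be absorbed on the left, leaving

$$\|G\|_2\le4\eta+Ch^2+\frac{4h}{\kappa n}|a_1-a_2| . \tag{12}$$

As $|a_1-a_2|\le4$, we can choose $h_0$ and $\eta_0$ so that $\|G\|_2\le1/2$. Then

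$$Z:=\int w^2g_1g_2=\tfrac14\big(1-\|G\|_2^2\big)\ge\tfrac16 .$$

Let $\nu$ be the probability measure on $B_h$ with density $\rho=w^2g_1g_2/Z$, and let $\theta=\log(g_1/g_2)$. The inequality $|\theta|\le2|\sinh(\theta/2)|$ says that $|\theta|\sqrt{g_1g_2}\le|g_1-g_2|$. Using this, (6) and (11), we get

$$\|\theta\|_{L^2(\nu)}\le3\|G\|_2,\qquad\|\nabla\log\rho\|_{L^2(\nu)}\le Cn/h .$$

Since $\rho$ vanishes on $\partial B_h$, we have $\int\nabla\theta\,d\nu=-\int\theta\,\nabla\log\rho\,d\nu$. By (6), $|\nabla\theta-(a_1-a_2)|\le Cnh$. Therefore

$$|a_1-a_2|\le Cnh+C(n/h)\|G\|_2 .$$

Substituting in (12) gives $\|G\|_2\le4\eta+Ch^2+(C/\kappa)\|G\|_2$. Now fix $\kappa$ so that $C/\kappa\le1/2$. We obtain

$$\|\theta\|_{L^2(\nu)}\le C(h^2+\eta). \tag{13}$$

*Step 2: the graphs are within $Ch^2/n$ in mean square.* Let $\tilde\varphi=(1-\zeta(|x|/(2h)))\,\varphi_2$, extended by zero. It agrees with $\varphi_2$ on $B_h$, and satisfies $|\tilde\varphi|\le Ch^2$, $\|D\tilde\varphi\|\le Ch$ and $|\Delta\tilde\varphi|\le Cn$. We can write

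$$wg_1\psi=H-\tilde\varphi\,P_{2k}G-\tilde\varphi\,(G-P_{2k}G).$$

Use (10) for the first two terms and Lemma 3.4 for the third:

$$\|P_k(wg_1\psi)\|_2\le C\Big(\frac{h^2\eta}n+\frac hk+\frac n{k^2}\Big)\le\frac{Ch^2}n .$$

Let $X=\|wg_1\psi\|_2$, and apply (9) to $u=g_1\psi$. By (6), $\|w\nabla u\|_2\le\|wg_1\nabla\psi\|_2+3nX$. Since $6n/k\le1/2$, it follows that

$$X\le\frac{Ch^2}n+\frac4k\|wg_1\nabla\psi\|_2 .$$

We have $|\Delta\psi|\le4n$ and $\|D\psi\|\le24h$. Integration by parts and (11) therefore give

$$\|wg_1\nabla\psi\|_2^2=-\int\big\langle wg_1\psi,\ wg_1\Delta\psi+2D\psi\,\nabla(wg_1)\big\rangle\le CnX .$$

Thus $X\le Ch^2/n+C\sqrt{Xh^2/n}$, which implies

$$X\le Ch^2/n . \tag{14}$$

*Step 3: the Jacobians agree on average.* By (7) and integration by parts,

$$\int(\log J_1-\log J_2)\,d\nu=-\int\langle\psi,\ \rho\,\mathrm{div}A+A\nabla\rho\rangle .$$

By (6), $Z|\nabla\rho|\le wg_1\,(2g_2|\nabla w|+6n\,wg_2)$. The Cauchy–Schwarz inequality, together with (7), (11) and (14), now gives

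$$\Big|\int(\log J_1-\log J_2)\,d\nu\Big|\le CX\Big(n+h\cdot\frac nh\Big)\le Ch^2 . \tag{15}$$

*Step 4: evaluation at the origin.* Since $\theta=F_1-F_2+\log J_1-\log J_2$, the bounds (13) and (15) give

$$\Big|\int(F_1-F_2)\,d\nu\Big|\le C(h^2+\eta).$$

On $B_h$, the function $F_1-F_2$ is within $4h^2$ of $F_1(0)-F_2(0)+\langle a_1-a_2,x\rangle$. It remains to bound the mean of $\nu$. With $b=1-|x|^2/h^2$, we have $xw^2=-\frac{h^2}{2(2n+3)}\nabla(b^{2n+3})$. One more integration by parts and (6) yield

$$\Big|\int x\,d\nu\Big|\le\frac{h^2}{2(2n+3)}\cdot6n\le2h^2 .$$

This proves the theorem. $\square$

## 4 Variance and mean squared error

We first analyse the estimator of Section 2 in the case $h\le h_0$. Then $\mu\ge1$, so $m\ge8$ and $m_1\ge m/3$. Note also that

$$\mu h^n=C_*^{\,n+4}h^{-4}. \tag{16}$$

Step 1 of the estimator is a local plane fit of the kind used in [1]. We need a bound for it with absolute constants.

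**Lemma 4.1.** *With probability at least $1-h^4$, we have $\|\Pi_T-\Pi_p\|\le2h$.*

*Proof.* Use the chart of Lemma 3.1 over $T_pM$. In this chart, $g\ge f_*/2$ on $B_h$. Take a $\frac18$-net of the unit sphere of $T_pM$ with at most $17^n$ elements. For each $v$ in the net, consider the part of the graph above $\{|x-\frac34hv|\le h/8\}$. It lies in $\{|q|\le h\}$ and has probability at least $\frac12f_*\omega_n(h/8)^n$. By (16), the probability that one of these sets contains none of $q_1,\dots,q_{m_1}$ is at most

$$17^n\exp\Big(-\frac{\mu h^n}{6\cdot8^n}\Big)\le\frac{6\cdot136^n}{\mu h^n}\le h^4 .$$

Suppose that every set contains such a point. The two subspaces have equal dimension, so $\sigma=\|\Pi_T-\Pi_p\|$ equals $|(I-\Pi_T)v_*|$ for some unit vector $v_*\in T_pM$. There is a point $q$ among $q_1,\dots,q_{m_1}$, with $|q|\le h$, whose projection $x=\Pi_pq$ is within $7h/32$ of $\frac34hv_*$. By (2) and the choice of $T$, we have $|(I-\Pi_T)x|\le h^2$. Hence $\frac34h\sigma\le h^2+\frac7{32}h\sigma$, so $\sigma\le2h$. $\square$

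Condition on $q_1,\dots,q_{m_1}$, and assume that the event of Lemma 4.1 holds. Let $(\varphi_1,F_1)$ be the true admissible pair over $T$, given by Lemma 3.1.

**Lemma 4.2.** *Conditionally, $\mathrm E\|\hat\Psi-P_{2k}\Psi_1\|_2^2\le Cn^{-2}h^4\|wg_1\|_2^2$.*

*Proof.* Only points on the graph of $\varphi_1$ contribute to $\hat\Psi$, and their projections have sub-probability density $g_1$. So $\hat\Psi$ is an average of independent $L^2$-valued variables with mean $P_{2k}\Psi_1$. On $B_h$ we have $|\varphi_1|\le12h^2$ and $g_1\ge f_*/2$. The variance is therefore at most

$$\frac Cm\|\mathcal D\|_2^2\int w^2g_1\le\frac{C\|\mathcal D\|_2^2}{mf_*}\,\|wg_1\|_2^2 .$$

By Plancherel's theorem, $\|\mathcal D\|_2^2=\omega_n(k/\pi)^n$. Using $\omega_n^2\le(2\pi e/n)^n$ and (16), we get

$$\frac{\|\mathcal D\|_2^2}{mf_*}=\frac{\omega_n^2}{\mu}\Big(\frac{\kappa n}{\pi h}\Big)^n\le\frac{(2e\kappa)^n}{\mu h^n}\le4^{-n}h^4\le n^{-2}h^4.\qquad\square$$

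**Proof of the upper bound in Theorem 2.2.** The relative error never exceeds 1, which settles the case $h>h_0$.

Let $h\le h_0$, and let $(\varphi_2,F_2)$ be the fitted pair. On the event of Lemma 4.1, the triangle inequality gives

$$\eta\le\frac{2n\|\hat\Psi-P_{2k}\Psi_1\|_2}{\|wg_1\|_2}+2h^2 .$$

By Lemma 4.2, the conditional mean of $\eta^2$ is at most $Ch^4$.

If $\eta\le\eta_0$, the relative error of the clipped output is at most $2|F_1(0)-F_2(0)|\le C(h^2+\eta)$, by Theorem 3.1. If $\eta>\eta_0$, it is at most $1\le\eta/\eta_0$. The complement of the event of Lemma 4.1 contributes at most $h^4$ to the mean squared error. Hence $\mathcal R\le Ch^4\le C\mu^{-4/(n+4)}$. $\square$

**Proof of the upper bound in Theorem 2.1.** Now $h=\mu^{-1/(n+4)}$, and $nh^2$ is below a small absolute constant. The chart over $T_pM$ covers every $q\in M$ with $|q|<h$. For $q=x+\varphi(x)$ with $x\in B_h$, we have

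$$|x|\le|q|\le(1+Ch^2)|x|,\qquad1\le J\le e^{Cnh^2},\qquad\Big|\frac{e^{F(x)}}{f(p)}-1-\langle\nabla F(0),x\rangle\Big|\le Ch^2 .$$

The kernel is nonincreasing, and $h^{-n}\int K(\lambda|x|/h)\,dx=\lambda^{-n}$. Linear terms integrate to zero against radial functions. Therefore

$$(1+Ch^2)^{-n}(1-Ch^2)\le\frac{\mathrm E\hat f}{f(p)}\le e^{Cnh^2}(1+Ch^2).$$

So the relative bias is at most $Cnh^2$. The variance is at most $K(0)\,\mathrm E\hat f/(mh^n)$, so the relative variance is at most $Cn/(\mu h^n)=Cnh^4$. $\square$

## 5 Examples and discussion

The lower bounds come from explicit pairs of models, by Le Cam's two-point method [16].

**Lemma 5.1.** *Take two members of $\mathcal P$ whose densities at $p$ differ by at least $\gamma f_*$. Let $Q_0$ and $Q_1$ be the corresponding laws of a statistic $Y(q)$. Suppose that the range of $Y$ splits into sets $E,E',E''$ such that:*

- *on $E$, the laws are equivalent and $|\log(dQ_1/dQ_0)|\le\delta\le1$;*
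- *on $E'$, they are equal;*
- *on $E''$, they are proportional, and $Q_0(E'')\ge1/2$.*

*If $m\delta^2Q_0(E)\le1/24$, then every estimator based on $Y(q_1),\dots,Y(q_m)$ has $\mathcal R\ge\gamma^2/64$.*

*Proof.* We have $|dQ_1/dQ_0-1|\le2\delta$ on $E$, and hence $|Q_1(E'')-Q_0(E'')|\le2\delta Q_0(E)$. So $\chi^2(Q_1,Q_0)\le12\delta^2Q_0(E)$. The two $m$-fold products then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two models, the error is therefore at least $\gamma f_*/2$ with probability at least $1/4$. Finally, $f(p)\le2f_*$. $\square$

In the examples below, $c_2$ is a small absolute constant, and $c_1$ is a small absolute constant chosen after it.

**A bump on a plane: proof of (5).** Let $M=\mathbb{R}^n$, $h=c_1\min\{1,\mu^{-1/(n+4)}\}$ and $\delta=c_2h^2$. On the unit ball, take the two densities

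$$f_*\qquad\text{and}\qquad f_*\exp\big(\delta\,(1-\zeta(|x|/h))\big).$$

In each case, spread the remaining mass uniformly over $\{2\le|x|\le3\}$. Both models lie in $\mathcal P$. Apply Lemma 5.1 with $Y(q)=q$, $E=B_h$ and $\gamma=\delta$. Its last condition holds because $m\delta^2Q_0(E)\le\mu h^{n+4}\le c_1^{n+4}$. $\square$

**A plane and a smoothed cone: proof of (4).** For $n=1$ the claim follows from (5), so let $n\ge2$. Set

$$h=c_1\min\{n^{-1/2},\mu^{-1/(n+4)}\},\qquad s=c_2h,\qquad\chi(t)=s\,t\,\zeta(t/h),\qquad\Lambda=(1+s^2)^{(n-1)/2}.$$

Then $ns^2/8\le\Lambda-1\le1$. Let $M_0=\mathbb{R}^n$, and let $M_1\subset\mathbb{R}^{n+1}\subset\mathbb{R}^N$ be the graph of $x\mapsto\chi(|x|)$. This function has Hessian of norm at most $Cs/h\le1$. So (2) holds by Taylor's theorem, and $M_1$ has reach at least 1.

Put $t=|x|$ and $r=\sqrt{t^2+\chi(t)^2}$. The map $q\mapsto|q|$ sends the volume of $M_0$ to $n\omega_nr^{n-1}dr$. It sends the volume of $M_1$ to $j(r)\,n\omega_nr^{n-1}dr$, where

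$$j(r)=\Big(\frac tr\Big)^{n-2}\frac{\sqrt{1+\chi'(t)^2}}{1+\chi(t)\chi'(t)/t}.$$

Since $0\le\chi\le st$ and $0\le\chi'\le Cs$, we have $|\log j|\le Cns^2$ everywhere. For $r\ge2h$, the surface is exactly a cone with vertex $p$, and $j=1/\Lambda$.

On $\{|q|<1\}$, give $M_0$ the constant density $f_*$, and give $M_1$ the constant density $\Lambda f_*$. For small $c_1$, each uses mass at most $4\omega_nf_*\le1/2$. Distribute the rest over $\{2\le|q|\le3\}$ so that $|q|$ is uniform there.

Both models lie in $\mathcal P$, and the two laws of $|q|$ coincide on $[2h,1)$. Apply Lemma 5.1 with $Y(q)=|q|$, $E=[0,2h)$, $\delta=Cns^2$ and $\gamma=ns^2/8$. For small $c_1$ we have $\delta\le1$ and

$$m\delta^2Q_0(E)\le Cn^22^n\mu h^{n+4}\le C\,8^nc_1^{n+4}\le\tfrac1{24}.$$

Thus every radial estimator has $\mathcal R\ge cn^2h^4$, which is (4).

Now let $\sum_jL(q_j)$ be a linear estimator with finite risk $R$. The class $\mathcal P$ is invariant under orthogonal maps $O$ of $\mathbb{R}^N$, so each estimator $\sum_jL(Oq_j)$ also has risk $R$. In particular, $\mathrm E[L(Oq)^2]$ is bounded uniformly in $O$. The Haar average $\bar L(q)=\int L(Oq)\,dO$ therefore exists almost surely under every model; we set it to zero where it does not. The estimator $\sum_j\bar L(q_j)$ is radial, and by Jensen's inequality its risk is at most $R$. So (4) holds for linear estimators too. $\square$

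In this example the densities are constant near $p$, and the two manifolds coincide in a neighborhood of $p$. Knowing the curvature at $p$ would therefore not help a radial estimator. In higher codimension, exact tangent coordinates do not help either.

**Proposition 5.1.** *If $N\ge2n$, then (4) also holds for estimators that are given $T_pM$ and depend on the sample only through the pairs $(\Pi_pq_j,|q_j|)$.*

*Proof.* Again we may assume $n\ge2$. Keep $h$, $s$, $\chi$ and $\Lambda$. Compare $M_1$ with the graph $M_2\subset\mathbb{R}^{2n}$ of $x\mapsto s\,\zeta(|x|/h)\,x$. The second derivative of this map has norm at most $Cs/h\le1$, so $M_2$ has reach at least 1.

Both manifolds have tangent space $\mathbb{R}^n$ at $p$, and on both, $(\Pi_pq,|q|)$ is the same function of $x$. The Jacobian of $M_2$ divided by that of $M_1$ is $(1+s^2\zeta(|x|/h)^2)^{(n-1)/2}$. This ratio lies in $[1,\Lambda]$ and equals $\Lambda$ for $|x|\ge h$.

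Above $B_1$, give $M_1$ the density $\Lambda f_*$ and give $M_2$ the density $f_*$. Place the remaining mass so that $x$ is uniform on $\{2\le|x|\le3\}$. Lemma 5.1 applies with $E=\{|x|<h\}$, $\delta=ns^2$ and $\gamma=ns^2/8$, because $Q_0(E)\le4\omega_nf_*h^n$. $\square$

## 6 Conclusion and future work

On the class $\mathcal P$, and whenever small error is within reach of radial or linear methods, the estimator of Ozakin and Gray is optimal among those methods up to an absolute constant. In that range, its worst-case mean squared error can be improved by a factor of order $n^2$ using other methods, and by no more.

Our estimator minimizes over an infinite-dimensional class, and we make no claim about its computational cost. The absolute constants are large, and they determine the required sample sizes only up to a factor $C^n$. We have also used a single length scale for both the reach and the variation of $\log f$. The sharp dependence on $n$ and $N$ when these scales are far apart remains open, as does the case of smoothness above two.

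[^1]: The choices can be made measurably. In Step 1 one selects an orthonormal frame from a nonempty compact set. In Step 3 one takes the first suitable pair in a fixed countable family that is $C^1$-dense among admissible pairs.

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics*, 47, 2019.

[2] E. Bae and W. Polonik. Kernel smoothing on manifolds. arXiv:2601.16777, 2026.

[3] C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. *Electronic Journal of Statistics*, 15, 2021.

[4] J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology*, 3, 2019.

[5] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1970.

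[6] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 183, 2022.

[7] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

[8] L. Karp and M. Pinsky. Volume of a small extrinsic ball in a submanifold. *Bulletin of the London Mathematical Society*, 21, 1989.

[9] J. Kendrick. Density estimation on rectifiable sets. arXiv:2505.23023, 2025.

[10] J. Kim, J. Shin, A. Rinaldo, and L. Wasserman. Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. arXiv:1810.05935, 2018.

[11] D. J. McDonald. Minimax density estimation for growing dimension. arXiv:1702.08895, 2017.

[12] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39, 2008.

[13] A. Ozakin and A. Gray. Submanifold density estimation. In *Advances in Neural Information Processing Systems 22*, 2009.

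[14] B. Pelletier. Kernel density estimation on Riemannian manifolds. *Statistics and Probability Letters*, 73, 2005.

[15] B. Silverman. *Density Estimation for Statistics and Data Analysis*. Chapman & Hall, 1986.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] H.-T. Wu and N. Wu. Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. arXiv:2007.06408, 2020.
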